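# Minimax Rates For Convex Noise Stability Optimization From The Noise Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise stability optimization minimizes $F(W)=\mathbb E[f(W+U)]$, the average of a loss under random weight perturbations. Existing lower bounds for this problem draw their hardness from a noisy gradient oracle, so they do not say what the perturbation itself costs. We determine this cost when $f$ is convex and $L$-smooth, $U\sim N(0,\Sigma)$, and the initialization is within distance $R\le\sqrt{\operatorname{Tr}\Sigma}$ of a minimizer. With $N$ exact gradients, the minimax excess loss is

$$L\cdot\min\Big\{R^2,\ \inf_{t>0}\Big(\frac{dt}{N}+R\sqrt{\frac{\operatorname{Tr}(\Sigma-t)_+}{N}}\Big)\Big\}$$

up to a factor $O(\log^3N)$. The lower bound assumes that $d\gtrsim\log N$ and that the top $O(\log N)$ eigenvalues of $\Sigma$ agree within a factor of two. It applies to every randomized algorithm, even one that sees all derivatives of $f$. For equal noise on $m\gtrsim N$ coordinates, the formula is tight up to constants. Thus isotropic Gaussian noise has rate $N^{-1}$, noise on a small enough fraction of the weights has rate $N^{-1/2}$, and every exponent in between occurs. Under random sign noise, SGD is optimal up to logarithms, although the covariance is isotropic.

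## 1. Introduction

Injecting noise into the weights of a model is a simple way to favor flat minima. Ju, Li and Zhang [12] formulate it as the problem

$$\min_{W\in\mathbb R^d}F(W):=\mathop{\mathbb E}_{U\sim\mathcal P}[f(W+U)],\tag{1}$$

and solve it with a two-point version of SGD, called NSO. If $\nabla f$ is $L$-Lipschitz and the gradient oracle has variance $\sigma^2$, their estimator has variance at most $\sigma^2+L^2H(\mathcal P)$, where $H(\mathcal P)=\mathbb E\|U\|^2$. They obtain the rate $N^{-1/2}$ for $\|\nabla F\|^2$ after $N$ queries, and give convex and nonconvex examples on which SGD, under certain step sizes, is no faster.

Those lower bounds vanish when $\sigma=0$, and the general lower bounds of stochastic optimization [1, 15] do not fill the gap. The reason is that injected noise is special. Its distribution is known, all sample losses are translates of one function, and the algorithm may evaluate that function anywhere. For a quadratic $f$, two mirrored queries remove the noise entirely. It is therefore unclear how far the term $L^2H(\mathcal P)$ can be improved.

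This paper answers the question for convex $f$. Let $R$ bound the distance to a minimizer, with $R^2\le H(\mathcal P)$. The usual analysis of averaged SGD, as in randomized smoothing [8], charges the injected noise an excess loss of order $LR\sqrt{H(\mathcal P)/N}$. We show that for $\mathcal P=N(0,\Sigma)$ the correct charge is $L$ times

$$K_N(\Sigma):=\inf_{t>0}\Big(\frac{dt}{N}+R\sqrt{\frac{\operatorname{Tr}(\Sigma-t)_+}{N}}\Big),\tag{2}$$

capped at the trivial bound $LR^2$. The SGD bound is the limit $t\to0$. The part of the spectrum below $t$ is paid for at the fast rate $1/N$, and only the excess behaves like ordinary gradient noise.

Our main contribution is a pair of lower bounds with exact oracles. The first matches (2) up to $O(\log^3N)$ whenever $d\gtrsim\log N$ and the top $O(\log N)$ eigenvalues are comparable. The second matches it up to constants for equal noise on $m\gtrsim N$ coordinates. The first extends Bakhvalov's random-sign argument for integration [3]. The second reduces to trace estimation, in the spirit of [14, 19]. In both, the difficulty is to hide the signal in a globally convex $f$ while keeping $F$ nearly flat along the signal. Adding a large quadratic would restore convexity, but would only give a bound of order $1/N$.

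The closest related problem is Gaussian variational inference, in which the covariance is optimized too. There, Diao et al. [6] prove the rate $N^{-1/2}$ for smooth convex potentials. Park, Jang and Chen [16] show that the number of exact pointwise queries must grow nearly linearly with the condition number. Our bounds instead concern the accuracy attainable for a prescribed covariance. Fast rates without strong convexity are known for least squares and logistic regression [2], and under the central condition [10], which our upper bound uses.

We do not treat nonconvex $f$. Our upper bound holds for every $R$, but we do not claim that it is optimal when $R^2>H(\mathcal P)$. For scale, the noise level $0.01$ used in [12], applied to twenty million weights, allows $R$ up to about $45$.

**Notations:** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if both directions hold. The eigenvalues of $\Sigma$ are $s_1^2\ge\dots\ge s_d^2$. The matrix $(\Sigma-t)_+$ has the same eigenvectors as $\Sigma$ and eigenvalues $\max(s_i^2-t,0)$. The 2-Wasserstein distance is $\mathcal W$.

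## 2. Algorithm

We work under the following assumptions.

**Assumption 1** *The function $f$ is convex and $\nabla f$ is $L$-Lipschitz. The objective $F$ has a minimizer $W^*$ with $\|W^*-W_0\|\le R$.*

**Assumption 2** *A query at $W$ draws a fresh seed $z$ and returns $g_z(W)$, where $\mathbb E\,g_z(W)=\nabla f(W)$ and $\mathbb E\|g_z(W)-\nabla f(W)\|^2\le\sigma^2$.*

The algorithm splits the perturbation at the threshold $t$. The part above $t$ is resampled at every query. The part below $t$ is sampled once per epoch and reused, as in SVRG [11]. A small Langevin noise, as in variance-reduced Langevin dynamics [7], keeps the iterates from overfitting the reused perturbations.

**Algorithm 1 Noise Stability Optimization With Split Perturbations**

**Input:** $W_0$, the oracle $g_z$, the covariance $\Sigma$, and $L,R,\sigma$

**Parameters:** Threshold $t>0$, query budget $N$

1. Set $\Sigma''=(\Sigma-t)_+$, $\Sigma'=\Sigma-\Sigma''$, $V=\sigma^2+L^2\operatorname{Tr}\Sigma''$, and $\tilde W=W_0$. Let $\tilde g(W)$ denote $g_z(W+U'')$, with fresh $z$ and fresh $U''\sim N(0,\Sigma'')$ at each call.
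2. **For** $n=10,20,40,\dots$, as long as $3n$ queries remain:
   - Set $\eta=\min\{1/(240L),\,R/\sqrt{Vn}\}$, $\lambda=1/(\eta n)$, $\tau=3Lt/n$, and $X_0=W_0$.
   - Sample $U_1,\dots,U_n\sim N(0,\Sigma')$ and set $\bar g=\frac1n\sum_i\tilde g(\tilde W+U_i)$.
   - **For** $k=1,\dots,n$, draw $Y_k\sim N(X_{k-1},2\eta\tau\operatorname{Id}_d)$ and a uniform index $I$, and set
   $$X_k=Y_k-\eta\big(\tilde g(Y_k+U_I)-\tilde g(\tilde W+U_I)+\bar g+\lambda(Y_k-W_0)\big).$$
   - Replace $\tilde W$ by $\frac1n\sum_kY_k$.
3. **Output** $\tilde W$.

## 3. Main Results

Let $\mathcal E_N(\mathcal P)$ be the minimax value of $\mathbb E[F(\hat W)-\min F]$. The infimum is over all adaptive randomized algorithms that know $L,R,\sigma,\mathcal P$ and make at most $N$ queries. The supremum is over all instances satisfying Assumptions 1 and 2. Define

$$\mathcal R_N(\Sigma):=\min\Big\{LR^2,\ \frac{\sigma R}{\sqrt N}+LK_N(\Sigma)\Big\}.$$

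**Theorem 3 (Abridged version of Theorem 7, Sec. A)** *If $R^2\le\operatorname{Tr}\Sigma$, then $\mathcal E_N(N(0,\Sigma))\lesssim\mathcal R_N(\Sigma)$.*

The next two theorems show that this bound cannot be substantially improved. Throughout, $b=\lceil\log_2N\rceil+b_0$, where $b_0$ is a sufficiently large absolute constant.

**Theorem 4** *Suppose $R^2\le\operatorname{Tr}\Sigma$, $d\ge2b$, and $s_b^2\ge s_1^2/2$. Then*

$$\mathcal E_N(N(0,\Sigma))\gtrsim b^{-3}\,\mathcal R_N(\Sigma).$$

*For $\sigma=0$, this holds even if every query returns the value and all derivatives of $f$.*

**Theorem 5** *Let $\Sigma=s^2\operatorname{Id}_m\oplus\,0_{d-m}$. Suppose $R^2\le ms^2$ and $m\ge C_0N$, where $C_0$ is a sufficiently large absolute constant. Then*

$$\mathcal E_N(N(0,\Sigma))\asymp\mathcal R_N(\Sigma),\qquad\text{where}\quad K_N(\Sigma)=\min\Big\{\frac{ds^2}{N},\ Rs\sqrt{\frac mN}\Big\}.$$

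*For $\sigma=0$, the lower bound holds even if every query returns the value, gradient and Hessian of $f$. If $\sigma=0$ and $m=d$, the minimax value of $\mathbb E\|\nabla F(\hat W)\|^2$ is of order $L^2\min\{R^2,ds^2/N\}$.*

In this setting the SGD bound is optimal for excess loss once $m/d\le s\sqrt m/(R\sqrt N)$. The last claim of the theorem uses the criterion of [12]. For that criterion, general-purpose methods already reach the rate $1/N$ up to logarithms [5]. Theorem 5 removes the logarithms and shows that exact gradients give no further gain.

**Example 1** *Let $L=R=\operatorname{Tr}\Sigma=1$, $\sigma=0$ and $d\ge bN$. Take $s_i^2\propto(i+b)^{-\alpha}$ for a fixed $\alpha\in(0,1)$, and put $q=\lceil dN^{-1/(1+\alpha)}\rceil$. At $t=s_q^2/2$, both terms of (2) are of order $N^{-1/(1+\alpha)}$, with constants depending on $\alpha$. One term increases in $t$ and the other decreases. Hence the minimax rate is $N^{-1/(1+\alpha)}$ up to logarithms, although $H(\mathcal P)=1$ for every $\alpha$.*

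Finally, the formula is specific to Gaussian noise.

**Theorem 6** *Let $\mathcal P$ be uniform on $\{-s,s\}^d$. Suppose $\sigma=0$, $d\ge2b$ and $R^2\le ds^2$. Then*

$$b^{-3}L\min\{R^2,Rs\sqrt{d/N}\}\lesssim\mathcal E_N(\mathcal P)\lesssim L\min\{R^2,Rs\sqrt{d/N}\}.$$

## Appendix A. Upper Bound

In all appendices we translate so that $W_0=0$.

**Theorem 7** *Let $U=U'+U''$ with independent summands, where $U'\sim N(0,\Sigma')$, $\Sigma'\preceq t\operatorname{Id}_d$ with $t>0$, and $\mathbb E\|U''\|^2<\infty$. Run Algorithm 1 with this splitting and $V=\sigma^2+L^2\mathbb E\|U''\|^2$. Under Assumptions 1 and 2,*

$$\mathbb E[F(\tilde W)-\min F]\lesssim\frac{L(R^2+dt)}N+R\sqrt{\frac VN}.\tag{3}$$

### A.1. Proof Overview

The function $\mathbb E f(\cdot+U'')$ is convex and $L$-smooth, and $\tilde g$ is an unbiased gradient oracle for it with variance at most $V$. We rename this function $f$, so that $U=U'$ from now on. Let $\Delta(W)=F(W)-F(W^*)$.

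The first lemma verifies a form of the central condition [10]. The second analyzes one epoch. Both are proved in App. C.

**Lemma 8** *For every $W$, the function $h(U)=f(W+U)-f(W^*+U)$ satisfies*

$$\mathbb E\exp\Big(\frac{\Delta(W)/2-h(U)}{3Lt}\Big)\le1.$$

**Lemma 9** *An epoch of size $n\ge10$ with anchor $\tilde W$ produces an anchor $\tilde W^+$ such that*

$$\mathbb E\,\Delta(\tilde W^+)\le\tfrac14\Delta(\tilde W)+\varepsilon(n),\qquad\varepsilon(n):=\frac{2400L(R^2+dt)}n+19R\sqrt{\frac Vn}.$$

**Proof of Theorems 7 and 3** We have $\Delta(W_0)\le LR^2/2\le2\varepsilon(5)$ and $\varepsilon(n/2)\le2\varepsilon(n)$. By induction, the expected gap after the epoch of size $n$ is at most $2\varepsilon(n)$. If $N\ge30$, the last epoch has $n\ge N/12$. If $N<30$, the initial gap already satisfies (3). This proves Theorem 7.

Now suppose $R^2\le\operatorname{Tr}\Sigma$. Since $\operatorname{Tr}\Sigma\le dt+\operatorname{Tr}(\Sigma-t)_+$, one of these two summands is at least $R^2/2$. Therefore

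$$K_N(\Sigma)\ge R^2/(2N).\tag{4}$$

Optimize (3) over $t$ and use (4) to absorb $LR^2/N$. Output $W_0$ instead if $LR^2$ is the smaller bound. ■

## Appendix B. Lower Bound

The contribution of oracle noise is classical [1, 15].

**Lemma 10** *For any $\mathcal P$ with mean zero and finite second moment, $\mathcal E_N(\mathcal P)\gtrsim\min\{LR^2,\sigma R/\sqrt N\}$.*

**Proof** Take $f_\pm(W)=\frac\mu2(\langle W,e_1\rangle\mp R)^2$ with $\mu=\min\{L,\sigma/(2R\sqrt N)\}$, and add $N(0,\sigma^2)e_1$ to each gradient. The KL divergence between the two transcripts is at most $1/2$. By Pinsker's inequality, on one of the instances the output has the wrong sign with probability at least $1/4$. It then loses at least $\mu R^2/2$. ■

An exact oracle satisfies Assumption 2 for every $\sigma$. It therefore remains to prove the lower bounds for $\sigma=0$. We construct convex functions with $3$-Lipschitz gradients; multiplying by $L/3$ gives the general case.

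Both constructions use a small absolute constant $\theta>0$ and two fixed smooth functions on $[0,\infty)$:

- The cutoff $\zeta$ takes values in $[0,1]$, equals $1$ on $[0,5]$, and equals $0$ on $[6,\infty)$.
- The convex function $\omega$ vanishes on $[0,3]$, satisfies $0\le\omega''\le1$, and has $\omega''=1$ on $[4,\infty)$.

The curvature of $\omega$ will pay for switching off the hidden part of $f$ with $\zeta$.

### B.1. An Example With Hidden Signs

The function is a sum over blocks of disjoint coordinates. We first describe one block at unit scale.

Let $M=2^{b-1}$, so that $10N\le M\lesssim N$, and let $p\le M$ be a power of two. A block has variables $y\in\mathbb R^b$ and $x\in\mathbb R^p$. The coordinates carry independent Gaussian noise, of variance at least $1$ on $y$ and at most $1$ on $x$.

A *cell* is the union of two opposite open orthants of $\mathbb R^b$. Assign $M/p$ of the $M$ cells to each coordinate of $x$, and give each cell an independent uniform sign. Let $j(y)$ and $\epsilon(y)$ be the coordinate and sign of the cell containing $y$. Let $\bar\epsilon_j$ be the average sign of the cells assigned to $j$. Define

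$$\chi(y)=\zeta\Big(6\sum_{i=1}^b\zeta(12b|y_i|)^2\Big).$$

This function vanishes near the coordinate hyperplanes, and equals $1$ when all $|y_i|\ge1/(2b)$. With $a=\sqrt b$, $\gamma=\theta/b^3$ and $0<\beta\le1/3$, set

$$\phi(x,y)=\frac{\|y\|^2}2+\sum_{j=1}^pa^2\omega\Big(\frac{|x_j|}a\Big)+\gamma\,\chi(y)^2\,\zeta\Big(\frac{|x_{j(y)}|}a\Big)\big(x_{j(y)}-\beta a\,\epsilon(y)\big)^2.\tag{5}$$

The last term is taken to be zero on the hyperplanes. Then $\phi$ is infinitely differentiable, and near any point it depends on at most one sign. Each $x_j$ receives curvature from only a $1/p$ fraction of the cells, which keeps the smoothed function flat.

**Lemma 11** *The function $\phi$ is convex with a $3$-Lipschitz gradient. Its smoothing has a minimizer $(x^*,0)$ with $|x_j^*|\le3\beta a|\bar\epsilon_j|$ for all $j$. The excess smoothed loss at any $(x,y)$ is at least*

$$\frac{\gamma\beta^2a^2}{12p}\sum_j\bar\epsilon_j^2\,\mathbf 1\{x_j\bar\epsilon_j\le0\}.$$

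The proof is in App. C.3. To assemble the blocks, rotate so that $\Sigma$ is diagonal, and choose $B\ge1$ with $Bb\le d/2$ and $Bp\le d/2$. Block $l\le B$ uses coordinates $(l-1)b+1,\dots,lb$ for $y$, and its own $p$ coordinates beyond the first $Bb$ for $x$. It contributes $s_{lb}^2\,\phi(\cdot/s_{lb})$ to $f$, with independent signs. Put $\Lambda=\sum_{l\le B}b\,s_{lb}^2$.

**Lemma 12** *For a suitable $\beta$, every algorithm that sees all derivatives at $N$ points has expected excess loss*

$$\gtrsim b^{-3}\min\{\Lambda p/N,\ R^2/p\}\tag{6}$$

*on some choice of signs satisfying $\|W^*\|\le R$.*

**Proof** Let $Q=\sum_{l,j}b\,s_{lb}^2\,\bar\epsilon_{lj}^2$. Let $Q'$ be the same sum restricted to pairs with $\hat x_{lj}\bar\epsilon_{lj}\le0$, where $\hat x$ is the output. Then $\mathbb EQ=\Lambda p^2/M$. Also $\mathbb EQ^2\le3(\mathbb EQ)^2$, because $\mathbb E\bar\epsilon^4\le3(\mathbb E\bar\epsilon^2)^2$.

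Strengthen the oracle so that a query reveals, in each block, the sign of the cell containing $y$. Fix a block. Let $\xi_j$ and $\xi'_j$ be the sums of the revealed and unrevealed signs assigned to $j$. Given the transcript, the unrevealed signs are independent and uniform. Hence

$$\sum_j\mathbb E\xi_j'^2\ge M-N,\qquad\sum_j\mathbb E\xi_j^2=M-\sum_j\mathbb E\xi_j'^2\le N.$$

The inequality $(u-w)_+^2\ge\frac12u_+^2-w^2$ and the conditional symmetry of $\xi_j'$ give

$$\sum_j\mathbb E\big[(\xi_j+\xi_j')^2\,\mathbf 1\{\hat x_j(\xi_j+\xi_j')\le0\}\big]\ge\frac{M-N}4-N\ge\frac M8.$$

Thus $\mathbb EQ'\ge\mathbb EQ/8$. The second moment bound gives $\mathbb E[Q\,\mathbf 1\{Q>48\,\mathbb EQ\}]\le\mathbb EQ/16$, and so

$$\mathbb E[Q'\,\mathbf 1\{Q\le48\,\mathbb EQ\}]\ge\mathbb EQ/16.\tag{7}$$

Choose $\beta^2=\min\{1/9,\ R^2/(432\,\mathbb EQ)\}$. On the event in (7), Lemma 11 gives $\|W^*\|^2\le9\beta^2Q\le R^2$. It also bounds the excess loss below by $\gamma\beta^2Q'/(12p)$. Together with (7), this proves (6). ■

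**Proof of Theorem 4** Write $K=K_N(\Sigma)$ and set $t=KN/(2d)$. Since $K\le ds_1^2/N$, we have $t\le s_1^2/2\le s_b^2$. So the number $q$ of eigenvalues that are at least $t$ satisfies $q\ge b$. By (2),

$$\sum_{i\le q}s_i^2\ge\operatorname{Tr}(\Sigma-t)_+\ge\frac{NK^2}{4R^2}.$$

Let $q'=\min\{q,\lfloor d/2\rfloor\}\ge q/3$ and $B=\lfloor q'/b\rfloor\ge1$. The eigenvalues are decreasing, so $\Lambda\ge\sum_{b\le i\le q'}s_i^2$. Also $\Lambda\ge bs_b^2\ge\frac12\sum_{i<b}s_i^2$. Therefore $\Lambda\ge\frac13\sum_{i\le q'}s_i^2\ge\frac19\sum_{i\le q}s_i^2$. Using $\Lambda\ge Bt$ and (4), we obtain

$$R\sqrt{\Lambda/N}\ge\frac K6,\qquad\frac{\Lambda d}{2BN}\ge\frac K4,\qquad\Lambda\ge\frac{NK^2}{36R^2}\ge\frac K{72}.\tag{8}$$

If $R^2<\Lambda/N$, take $p=1$. The minimum in (6) is then $R^2$. Otherwise, let $p$ be the largest power of two not exceeding $\min\{R\sqrt{N/\Lambda},\,d/(2B),\,N\}$. The minimum in (6) is then $\Lambda p/N$, which is at least $K/144$ by (8). Combining with Lemma 10 finishes the proof. ■

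### B.2. An Example With A Hidden Trace

The factor $b^{-3}$ above comes from the cutoffs that isolate the cells. To remove it, we hide the signal in the trace of the Hessian instead.

Rescale so that $ms^2=1$, and hence $R\le1$. The function depends only on $W=(x,y)\in\mathbb R^p\times\mathbb R^q$, chosen in one of two ways:

- **Case A:** $p=q=\lfloor m/2\rfloor$, and both $x$ and $y$ are perturbed.
- **Case B:** $y$ consists of the $q=m$ perturbed coordinates, and $x$ of $p$ unperturbed ones, where $m\le p\le\min\{d-m,m\sqrt N\}$.

Let $\mu=q/p$ and $\beta=\min\{\mu R,\,1/(20\sqrt N)\}$. Draw $v\sim N(0,\beta^2\operatorname{Id}_p)$. Independently, draw symmetric $q\times q$ matrices $G_1,\dots,G_p$ with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. Set

$$A_i=G_i+\Big(v_i-\frac{\operatorname{Tr}G_i}q\Big)\operatorname{Id}_q,\qquad X(x)=\frac\theta{30\sqrt p}\sum_ix_iA_i.$$

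Let $\mathcal G$ be the event that $\frac12\beta\sqrt p\le\|v\|\le2\beta\sqrt p$ and that, for all $x$,

$$\|X(x)\|_{\rm op}\le\theta\|x\|,\qquad\|X(x)\|_F^2\le\theta^2q\mu\|x\|^2.\tag{9}$$

On $\mathcal G$, define

$$f(W)=\frac\mu2\|x\|^2+\frac12\|y\|^2+\omega(\|W\|)+\zeta(\|W\|)\,\psi(W),\tag{10}$$

$$\psi(W)=\begin{cases}\frac12y^\top X(x)y&\text{in Case A},\\[2pt]\frac12y^\top\big((\operatorname{Id}-X(x))^{-1}-\operatorname{Id}\big)y&\text{in Case B}.\end{cases}$$

The last term of (10) is zero for $\|W\|\ge6$. Case B uses the joint convexity of $y^\top(\operatorname{Id}-X)^{-1}y$. This supplies curvature in $x$ only along a $y$-dependent subspace of dimension at most $q$, so the average curvature is of order $q/p$.

Let $J(x)=F(x,0)$ and $c=\nabla J(0)$. The next two lemmas are proved in App. C.

**Lemma 13** *We have $\Pr[\mathcal G]\ge0.9$. On $\mathcal G$, the following hold.*

*(a) The function $f$ is convex with a $3$-Lipschitz gradient. In Case A it is $\frac45$-strongly convex in $(x,y)$.*

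*(b) $F(x,y)\ge J(x)$. The function $J$ is $\frac\mu2$-strongly convex, and $\nabla^2J\preceq3\mu\operatorname{Id}$ on the unit ball.*

*(c) The vector $c$ is a positive multiple of $v$, and $\theta\beta/300\le\|c\|\le\beta/2$.*

**Lemma 14** *Suppose that in each of $N$ rounds an algorithm chooses $x$ and sees $X(x)$, then chooses $w$ and sees $A_1w,\dots,A_pw$. Any unit vector $u$ that it outputs satisfies $\mathbb E\langle v,u\rangle^2\le\beta^2(N+1+pN\beta^2)$.*

**Proof of Theorem 5** The formula for $K_N$ holds because the expression in (2) is concave on $[0,s^2]$ and increasing afterwards. The upper bound is Theorem 3.

One round of Lemma 14 determines the value, gradient and Hessian of (10) at a point. Take $w=y$ in Case A and $w=(\operatorname{Id}-X(x))^{-1}y$ in Case B; see (14) below. So any algorithm can be simulated in that model, exactly on $\mathcal G$. Off $\mathcal G$, the simulation continues arbitrarily wherever it is undefined.

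For $C_0$ large, $p\ge400(N+1)$, so Lemma 14 gives $\mathbb E\langle v,u\rangle^2\le p\beta^2/200$. By Markov's inequality, $|\langle v,u\rangle|\le\beta\sqrt p/8$ with probability at least $0.68$. Hence, with probability at least $1/2$, the event $\mathcal G$ holds and the output satisfies $|\langle c,\hat x\rangle|\le\frac14\|c\|\|\hat x\|$.

On $\mathcal G$, the minimizer has norm at most $2\|c\|/\mu\le R$, so the instance is admissible. On the event above,

$$F(\hat W)\ge J(0)-\tfrac14\|c\|\|\hat x\|+\tfrac\mu4\|\hat x\|^2\ge J(0)-\frac{\|c\|^2}{16\mu},$$

whereas $\min F\le J(-c/(3\mu))\le J(0)-\|c\|^2/(6\mu)$. The worst-case expected excess loss is therefore

$$\gtrsim\beta^2/\mu\asymp\min\{\mu R^2,\ 1/(\mu N)\}.\tag{11}$$

We must compare this with $\min\{R^2,\,R/\sqrt N,\,d/(mN)\}$.

- If $R\sqrt N\le2$ or $d\le2m$, use Case A. Then $\mu=1$, and the right side of (11) is at least half of that minimum.
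- Otherwise use Case B with $p=\min\{d-m,\lfloor mR\sqrt N\rfloor\}$. Then $\mu R^2\ge R/\sqrt N$ and $1/(\mu N)\ge\frac12\min\{d/(mN),R/\sqrt N\}$.

Undoing the scaling and adding Lemma 10 proves the lower bound.

For the last claim, strong convexity in Case A gives $\|\nabla F\|^2\ge\frac85(F-\min F)$, so (11) with $\mu=1$ applies. The upper bound follows from $\|\nabla F\|^2\le2L(F-\min F)$. ■

### B.3. Extension To Sign Noise

Sign noise never visits the boundaries between cells. We can therefore move the curvature needed for convexity onto those boundaries.

**Proof of Theorem 6** The upper bound follows from Theorem 7 with $U'=0$ and $t=R^2/d$, or from outputting $W_0$.

For the lower bound, let $r=s\sqrt d$. Use Sec. B.1 with $p=1$ and $B=\lfloor d/(2b)\rfloor$, so that $\Lambda=Bbs^2\in[r^2/4,r^2/2]$. Put $\kappa=(R/r)\sqrt{M/96}$, $\beta=\min\{1/3,\kappa\}$ and $\mu=\beta/\kappa\le1$. Replace the last term of (5) by

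$$\gamma\mu x^2+\gamma\,\zeta(|x|/a)\Big((1-\chi(y))^2\big(x+\beta a\,\epsilon(y)\big)^2-2\beta a\,\epsilon(y)\,x\Big).$$

Where $\chi=0$, the bracket equals $x^2+\beta^2a^2$. So the function is smooth and locally depends on at most one sign. The convexity and smoothness proof in App. C.3 applies with $1-\chi$ in place of $\chi$, because the extra term in the bracket is linear on each orthant.

The smoothed block is even in $y$. At $y=0$ it is $2\gamma\mu$-strongly convex in $x$, and on $|x|\le a$ it equals $\gamma(\mu x^2-2\beta a\bar\epsilon x)$ plus a constant. Hence $|x^*|\le\kappa a|\bar\epsilon|$, and $\|W^*\|^2\le\kappa^2Q\le R^2$ on the event in (7).

If $\bar\epsilon^2\le96/M$, then $|x^*|\le a$, and an output with $\hat x\bar\epsilon\le0$ loses at least $\gamma\beta\kappa a^2\bar\epsilon^2$. By the fourth moment bound, discarding the other blocks lowers (7) by at most $\mathbb EQ/32$. The worst-case expected excess loss is thus at least

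$$\frac{\gamma\beta\kappa\Lambda}{32M}\asymp b^{-3}\min\{R^2,\,Rr/\sqrt N\}.\qquad■$$

## Appendix C. Proofs for Technical Lemmas

### C.1. Proof of Lemma 8

Convexity and smoothness give

$$f(Z)\ge f(Y)+\langle\nabla f(Y),Z-Y\rangle+\tfrac1{2L}\|\nabla f(Z)-\nabla f(Y)\|^2.\tag{12}$$

Averaging (12) and using $\nabla F(W^*)=0$ yields $\mathbb E\|\nabla h(U)\|^2\le2L\Delta(W)$. Convexity at $W+U$ and smoothness at $W^*+U$ give, for any $\delta$,

$$h(U+\delta)\ge h(U)+\langle\nabla h(U),\delta\rangle-\tfrac L2\|\delta\|^2\ge h(U)-\tfrac1{4L}\|\nabla h(U)\|^2-\tfrac{3L}2\|\delta\|^2.$$

Talagrand's inequality [17] states that $\mathcal W^2(\mathcal Q,\mathcal P)\le2t\,\mathrm{KL}(\mathcal Q\|\mathcal P)$ for every distribution $\mathcal Q$, when $\mathcal P$ is Gaussian with covariance at most $t\operatorname{Id}$. Coupling $U+\delta\sim\mathcal Q$ optimally with $U$, we get

$$\mathbb E_{\mathcal Q}h+3Lt\,\mathrm{KL}(\mathcal Q\|\mathcal P)\ge\Delta(W)/2.$$

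As in the duality of [4], take $d\mathcal Q\propto e^{-h/(3Lt)}d\mathcal P$, which is well defined because $h$ is Lipschitz. The left side becomes $-3Lt\log\mathbb Ee^{-h/(3Lt)}$. ■

### C.2. Proof of Lemma 9

We combine the standard Gibbs-posterior argument [13] with the analysis of Langevin dynamics in [9]. Write $f_i=f(\cdot+U_i)$ and define

$$\hat\Delta(W)=\frac1n\sum_i\big(f_i(W)-f_i(W^*)\big),\qquad D(Y,Z)=\frac1n\sum_i\|\nabla f_i(Y)-\nabla f_i(Z)\|^2.$$

For a density $\rho$, let $\mathcal H(\rho)=\int\rho\log\rho$ and $\Phi(\rho)=\mathbb E_\rho[\hat\Delta+\frac\lambda2\|\cdot\|^2]+\tau\mathcal H(\rho)$.

*A reference measure.* Let $\Psi=\Delta/4+\frac\lambda2\|\cdot\|^2$ and let $\nu=e^{-\Psi/\tau}/\mathcal Z$ be the corresponding probability density. It does not depend on the sample. By convexity and integration by parts,

$$\mathbb E_\nu\Psi\le\Psi(W^*)+\mathbb E_{Z\sim\nu}\langle\nabla\Psi(Z),Z-W^*\rangle\le\tfrac\lambda2R^2+\tau d=:\Gamma.$$

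In particular, $\mathbb E_\nu\Delta\le4\Gamma$ and $\frac\lambda2\mathbb E_\nu\|Z\|^2\le\Gamma$.

*Generalization.* Since $\tau=3Lt/n$, Lemma 8 gives $\mathbb Ee^{(\Delta(W)/2-\hat\Delta(W))/\tau}\le1$ for every $W$. For any sample-dependent $\rho$, the Gibbs variational principle gives

$$\Phi(\rho)-\tfrac14\mathbb E_\rho\Delta\ge-\tau\log\int e^{-\Psi/\tau}\,e^{(\Delta/2-\hat\Delta)/\tau}.$$

By Jensen's inequality, the right side has expectation at least $-\tau\log\mathcal Z$. Moreover, $\mathbb E\Phi(\nu)=\frac34\mathbb E_\nu\Delta-\tau\log\mathcal Z$. Therefore

$$\tfrac14\mathbb E\,\mathbb E_\rho\Delta\le\mathbb E[\Phi(\rho)-\Phi(\nu)]+3\Gamma.\tag{13}$$

*Optimization.* Condition on $U_1,\dots,U_n$ and $\bar g$. Let $\rho_k$ and $\pi_k$ be the laws of $Y_k$ and $X_k$. Lemma 5 of [9] states the following. If $\pi,\nu$ have finite second moments, $\mathcal H(\nu)<\infty$, and $\rho=\pi*N(0,2\delta\operatorname{Id})$ with $\delta>0$, then

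$$2\delta(\mathcal H(\rho)-\mathcal H(\nu))\le\mathcal W^2(\pi,\nu)-\mathcal W^2(\rho,\nu).$$

We apply it to $\pi_{k-1}$ and $\rho_k$, with $\delta=\eta\tau$.

For the gradient step, couple $Y\sim\rho_k$ optimally with $Z\sim\nu$, independently of the new index and oracle calls. Let $G$ be the update direction, and let $e=\bar g-\nabla\hat\Delta(\tilde W)$. The conditional mean of $G$ is $\nabla\hat\Delta(Y)+\lambda Y+e$. By (12) and Young's inequality,

$$\mathbb E\langle G,Y-Z\rangle\ge(\mathbb E_{\rho_k}-\mathbb E_\nu)\big[\hat\Delta+\tfrac\lambda2\|\cdot\|^2\big]+\mathbb E\Big[\frac{D(Y,Z)}{2L}+\frac\lambda4\|Y-Z\|^2\Big]-\frac{\|e\|^2}\lambda.$$

Splitting $G$ into oracle noise and five further terms gives

$$\mathbb E\|G\|^2\le2V+5\,\mathbb E\big[D(Y,Z)+\lambda^2\|Y-Z\|^2+D(Z,\tilde W)+\lambda^2\|Z\|^2+\|\bar g\|^2\big].$$

Insert both estimates into $\mathcal W^2(\pi_k,\nu)\le\mathbb E\|Y-\eta G-Z\|^2$. The terms $D(Y,Z)$ and $\|Y-Z\|^2$ can be dropped, because $5\eta L\le1$ and $\eta\lambda\le1/10$. Adding the entropy inequality, we get

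$$\Phi(\rho_k)-\Phi(\nu)\le\frac{\mathcal W^2(\pi_{k-1},\nu)-\mathcal W^2(\pi_k,\nu)}{2\eta}+\frac{\|e\|^2}\lambda+\eta V+\frac{5\eta}2\mathbb E_\nu\big[D(Z,\tilde W)+\lambda^2\|Z\|^2+\|\bar g\|^2\big].$$

Average over $k$ and remove the conditioning. The telescoping term is at most $\frac\lambda2\mathbb E_\nu\|Z\|^2\le\Gamma$. For the remaining terms, comparison with $W^*$ through (12) and independence of the samples give

$$\mathbb E\|e\|^2\le\frac Vn,\qquad\mathbb E\,D(Z,\tilde W)\le16L\Gamma+4L\Delta(\tilde W),\qquad\mathbb E\|\bar g\|^2\le2L\Delta(\tilde W)+\frac{L^2dt+V}n.$$

Since $L^2dt/n\le L\Gamma$, $\eta L\le1/240$ and $n\ge10$, it follows that

$$\frac1n\sum_k\mathbb E[\Phi(\rho_k)-\Phi(\nu)]\le2\Gamma+\tfrac1{16}\Delta(\tilde W)+\tfrac94\eta V.$$

By (13) and convexity of $\Delta$, we conclude that $\mathbb E\Delta(\tilde W^+)\le\frac14\Delta(\tilde W)+20\Gamma+9\eta V$. Substituting $\eta$, $\lambda$ and $\tau$ gives the claim. ■

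### C.3. Proof of Lemma 11

*Convexity and smoothness.* The function $\varrho(y)=6\sum_i\zeta(12b|y_i|)^2$ satisfies $\|\nabla\varrho\|^2\lesssim b^2\varrho$ and $\|\nabla^2\varrho\|_{\rm op}\lesssim b^2$. Since $\zeta$ is constant beyond $6$, we get $\|\nabla\chi\|\lesssim b$ and $\|\nabla^2\chi\|_{\rm op}\lesssim b^2$.

Fix an orthant, with coordinate $j$ and sign $\epsilon$, and let $z=x_j-\beta a\epsilon$. The last term of (5) depends only on $(x_j,y)$, and $|z|\le7a$ on its support. Its Hessian therefore has norm $O(\gamma a^2b^2)=O(\theta)$. For small $\theta$ this proves smoothness. It also proves convexity where $|x_j|\ge5a$, since there the other terms have identity Hessian in $(x_j,y)$.

Where $|x_j|<5a$, the term equals $\gamma\chi^2z^2$. Denoting derivatives along a direction $(h,k)$ by primes,

$$(\chi^2z^2)''=2\chi^2h^2+8\chi\chi'zh+z^2(\chi^2)''\ge z^2\big((\chi^2)''-8\chi'^2\big)\ge-O(a^2b^2)\|k\|^2.$$

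After multiplication by $\gamma$, this is compensated by $\|y\|^2/2$. The Hessian bounds extend to the hyperplanes by continuity.

*The smoothed function.* It is convex and even in $y$, so setting $y=0$ can only decrease it. At $y=0$, the cell of the noise is uniform and independent of the value of $\chi$. The function there is a constant plus $\sum_jJ_j(x_j)$, where

$$J_j(x)=\mathbb E\Big[a^2\omega(|w|/a)+\gamma\pi\,\zeta(|w|/a)\big(w^2-2\beta a\bar\epsilon_jw+\beta^2a^2\big)\Big].$$

Here $w=x+u$, $u$ is the noise on $x_j$, and $\pi=\mathbb E\chi^2/p$. A union bound gives $\Pr[\chi=1]\ge1/2$, so $\pi\ge1/(2p)\ge2^{-b}$.

If $|x|\le a$ and $|u|\le2a$, the integrand has second derivative $2\gamma\pi$. The event $|u|>2a$ has probability at most $2e^{-2b}$, which is an arbitrarily small multiple of $\gamma\pi$ once $b_0$ is large. Hence $\gamma\pi\le J_j''\le3\gamma\pi$ on $[-a,a]$.

By symmetry of $u$, we have $J_j'(0)=-2\gamma\pi\beta a\bar\epsilon_j\,\mathbb E[(u\,\zeta(|u|/a))']$, and the last expectation lies in $[1/2,3/2]$. So the minimizer has size at most $3\beta a|\bar\epsilon_j|\le a$, and

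$$J_j(0)-\min J_j\ge\frac{J_j'(0)^2}{6\gamma\pi}\ge\frac{\gamma\beta^2a^2\bar\epsilon_j^2}{12p}.$$

Finally, $x_j\bar\epsilon_j\le0$ implies $J_j(x_j)\ge J_j(0)$ by convexity. ■

### C.4. Proof of Lemma 13

*The event $\mathcal G$.* We use standard Gaussian estimates [18, Chapters 4 and 7]. Each one below fails with probability $e^{-\Omega(m)}$. The bounds on $\|v\|$ follow from chi-square concentration.

For unit vectors $x,w$, the variable $\sum_ix_iw^\top G_iw$ is $N(0,2)$. A union bound over $\frac14$-nets of sizes $9^p$ and $9^q$, with $q\le p$, gives $\|\sum_ix_iG_i\|_{\rm op}\le14\sqrt p$ for all unit $x$. Removing the trace at most doubles this, and $v$ adds at most $\sqrt p$. This gives the first bound in (9).

Write $G_i=(Z_i+Z_i^\top)/\sqrt2$, where $Z_i$ has independent standard Gaussian entries. Since $p\le q^2$, the $p\times q^2$ matrix with rows $Z_i$ has operator norm at most $3q$. Thus $\|\sum_ix_iG_i\|_F\le5q$. Removing the trace does not increase this, and $v$ adds at most $2\beta\sqrt{pq}\le q$. This gives the second bound.

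*(a)* Let $S=(\operatorname{Id}-X(x))^{-1}$ and $w=Sy$. In Case B, the derivatives of $\psi$ along $(h,k)$ are

$$\psi'=\tfrac12w^\top X(h)w+k^\top(w-y),\qquad\psi''=(k+X(h)w)^\top S(k+X(h)w)-\|k\|^2.\tag{14}$$

In Case A they are $\frac12y^\top X(h)y+k^\top X(x)y$ and $k^\top X(x)k+2k^\top X(h)y$. By (9), in both cases $\psi$ and its first two derivatives are $O(\theta)$ on $\|W\|\le6$. Choose $\theta\le1/12$ so small that the Hessian of $\zeta\psi$ has norm at most $1/5$.

The Hessian of $\omega(\|W\|)$ has eigenvalues in $[0,1]$, and they are at least $1/5$ when $\|W\|\ge5$. This proves smoothness, the claim for Case A, and convexity in Case B for $\|W\|\ge5$. For $\|W\|<5$ we have $\zeta=1$, and $\frac12\|y\|^2+\psi$ is convex by (14).

*(b)* The function $F$ is convex and even in $y$, so $F(x,y)\ge J(x)$. Part (a) shows that $f-\frac\mu4\|x\|^2$ is convex in both cases, which gives the strong convexity of $J$. The upper bound on $\nabla^2J$ is immediate in Case A.

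In Case B, let $\|x\|\le1$ and $\|h\|=1$. When $\|U\|\le2$, the second derivative of $f$ at $(x,U)$ along $(h,0)$ is $\mu+U^\top SX(h)SX(h)SU$. Otherwise it is at most $3$. Since $\|S\|_{\rm op}\le2$ and $\mu\ge m^{-1/2}$,

$$h^\top\nabla^2J(x)h\le\mu+\frac8q\|X(h)\|_F^2+3e^{-m/2}\le3\mu.$$

*(c)* Let $U=(U_x,U_y)$ be the noise on the coordinates in use. We claim that $\langle c,h\rangle=c_0\operatorname{Tr}X(h)/q$ for a deterministic $c_0$.

In Case B, $\langle c,h\rangle=\frac12\mathbb E[\zeta(\|U\|)U_y^\top X(h)U_y]$. Rotation invariance gives the claim with $c_0=\frac12\mathbb E[\zeta(\|U\|)\|U\|^2]$.

In Case A, Gaussian integration by parts gives $\langle c,h\rangle=m\,\mathbb E[\langle U_x,h\rangle f(U)]$. Only $\zeta\psi$ contributes, since the other terms are even in $x$. Rotating $U_x$ and $U_y$ separately gives the claim with $c_0=\frac m{2p}\mathbb E[\zeta(\|U\|)\|U_x\|^2\|U_y\|^2]$.

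As $m\to\infty$, these constants tend to $1/2$ and $1/4$. So $c_0\in[1/5,1/2]$ for $C_0$ large. Then $c=c_0\theta v/(30\sqrt p)$ has the stated size. ■

### C.5. Proof of Lemma 14

Condition on the algorithm's randomness. By Gram–Schmidt, revealing extra information if necessary, we may assume that its vectors $x$ are orthonormal and that its vectors $w$ are orthonormal.

All observations are linear functions of a Gaussian vector, and each is chosen as a function of the earlier ones. By induction, the posterior is the same Gaussian distribution as if the realized measurements had been fixed in advance. In particular, the posterior covariance of $v$ is at most $\beta^2\operatorname{Id}$.

To bound its trace, use rotation invariance in $\mathbb R^p$ and $\mathbb R^q$ to take both families to be $e_1,\dots,e_N$. The data then consist of $A_1,\dots,A_N$ and the first $N$ columns of every other $A_i$.

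For $i>N$, only the $N$ observed diagonal entries of $A_i$ carry information about $v_i$. They equal $v_i$ plus Gaussian noise with covariance $2(\operatorname{Id}_N-\mathbf 1\mathbf 1^\top/q)$. Their Fisher information is $N/(2(1-N/q))\le N$, because $q\ge2N$. So $v_i$ has posterior variance at least $\beta^2(1-N\beta^2)$.

The posterior mean $\bar v$ therefore satisfies

$$\mathbb E\|\bar v\|^2\le p\beta^2-(p-N)\beta^2(1-N\beta^2)\le\beta^2(N+pN\beta^2).$$

Since $u$ is determined by the transcript, $\mathbb E\langle v,u\rangle^2\le\mathbb E\|\bar v\|^2+\beta^2$. ■
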